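# Tight hardness of dimensionality reduction for vector colorings with small error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Engebretsen, Indyk and O'Donnell derandomize graph coloring by solving a semidefinite program and compressing its solution with the Johnson-Lindenstrauss lemma. On a 3-colorable graph, their method finds unit vectors in dimension $O(\log(1/F)/\epsilon^2)$ whose inner product is at most $-1/2+\epsilon$ on all but a fraction $F$ of the edges. Such a graph has an exact solution in the plane, so no geometric obstruction prevents a better algorithm. We show that, unless P = NP, no polynomial-time algorithm improves the dimension by more than an absolute constant factor. This holds for multigraphs, for every sufficiently small fixed $\epsilon$ and every fixed $0<F\le\epsilon^2$. For the same $\epsilon$, the threshold is $\Theta(\log n/\epsilon^2)$ if no edge may fail, and $\Theta(1/\epsilon^2)$ if only the mean error is bounded. We also show that, for an absolute $\delta>0$ and every fixed power $q\ge3$ of three, it is NP-hard to find a vector $q^{1+\delta}$-coloring of a $q$-colorable graph in dimension $o(\log n)$. All reductions are deterministic.

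## 1 Introduction

The coloring algorithm of Karger, Motwani and Sudan [KMS98] starts from a *vector 3-coloring*: unit vectors $w_i$ with $w_i\cdot w_j\le-1/2$ on every edge. For arbitrary unit vectors, call $\max\{0,\,w_i\cdot w_j+1/2\}$ the *excess* of the edge $ij$.

Engebretsen, Indyk and O'Donnell [EIO02] gave a deterministic version of the Johnson-Lindenstrauss (JL) lemma. It preserves the lengths of all but a fraction $F$ of a list of vectors, up to a factor $1+\epsilon$, in dimension $O(\log(1/F)/\epsilon^2)$. Applied to a vector 3-coloring of an $n$-vertex graph, it gives excess at most $\epsilon$ on every edge in dimension $O(\log n/\epsilon^2)$. Their algorithm then enumerates rounding vectors in the smaller space.

The JL lemma is optimal for worst-case point sets, but that does not settle whether this step can be improved. The algorithm need not use a linear map, and it may discard the original solution altogether. It has to preserve only one inequality per edge. Moreover, a 3-colorable graph has a solution with no excess in $\Re^2$.

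In this paper we show that the step is optimal unless P = NP. There are absolute constants $c_0,\epsilon_0>0$ such that, for every fixed $0<\epsilon\le\epsilon_0$, each of the following tasks is NP-hard on 3-colorable multigraphs (Theorem 2).

| Required guarantee | Allowed dimension |
|---|---|
| excess at most $\epsilon$ on all but a fixed fraction $0<F\le\epsilon^2$ of the edges | $c_0\log(1/F)/\epsilon^2$ |
| excess at most $\epsilon$ on every edge | $c_0\log n/\epsilon^2$ |
| mean excess at most $\epsilon$ | $c_0/\epsilon^2$ |

With a large absolute constant in place of $c_0$, all three tasks can be solved in deterministic polynomial time.

The last line separates two problems to which [EIO02] apply their method. For MAXCUT, projection to dimension $k$ retains a fraction $1-O(1/k)$ of the value of the semidefinite program [BOV10]. For the MAX 3-CUT program of [FJ97], our result makes it NP-hard to avoid a loss of order $1/\sqrt k$, for every fixed $k$.

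With more colors, logarithmic dimension remains necessary even when the error is large. For an absolute $\delta>0$ and every fixed $q=3^p$, it is NP-hard to find a vector $q^{1+\delta}$-coloring of a $q$-colorable graph in dimension $(c_0/p)\log n$ (Theorem 3). We do not treat large errors with three colors, or $\epsilon$ that decreases with $n$.

### 1.1 Our techniques

The vertices of our graph are three-valued functions of an unknown satisfying assignment, as in long code reductions [BGS98]. The graph is a union of pieces of size $2^{O(t)}$, and we seek a lower bound of order $t/\epsilon^2$.

The main difficulty is that excess $\epsilon$ enforces linear relations between the vectors only up to $\sqrt\epsilon$ in norm. Used directly, such relations would give $t/\epsilon$. We instead bound a trace norm $\Phi$ by an inequality in which the nonlinear errors contribute $O(\epsilon+\sqrt{\epsilon\Phi})$, so that they can be absorbed. A matrix Khintchine inequality then bounds $\Phi$ from below by about $\sqrt{t/k}$ whenever the solution is spread out. This needs 4-wise independent signs whose linear structure can be tested with a constant number of queries. We obtain them from the three faces of a box.

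It follows that a low-dimensional solution makes every local hash of the assignment into $t$ buckets look concentrated on few buckets. From this we recover consistent local distributions with small supports, and then a labeling of a label cover instance.

Several ingredients are borrowed. The matrix Khintchine inequality is due to Lust-Piquard and Pisier [LP91], its four-norm form for products goes back to [HP93], and we use the truncation proof of Haagerup and Musat [HM07]. We also use Krivine's rounding [Kri79], the spectral analysis of powers of a triangle [ADFS04], an argument of Bondy [Bon72], and conditioning by entropy [BRS11, RT12]. Comparing tuples of parities that differ in one element is suggested by the Grassmann test [KMS17].

### 1.2 Previous work

The optimal dimension in the JL lemma is determined in [LN17, AK17, Jai26]. The lower bounds there exhibit inputs with no good embedding, so they do not apply when a planar solution is promised.

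The closest hardness results concern positive semidefinite matrix completion. Improving on [HMRW14], Chawin and Haviv [CH25] consider instances with a completion of large constant rank $d$, and entrywise error $\epsilon\in[2^{-O(d)},1/7]$. They prove NP-hardness up to rank of order $d/(\epsilon^2\log(1/\epsilon))$. That bound does not grow with $n$ and requires every entry to be approximated. Our instances have rank two, use only the one-sided constraints of a graph, and remain hard when some constraints may fail.

A recent preprint [Ope26] proves that coloring a 3-colorable graph with any constant number of colors is NP-hard. By discretizing the sphere, this gives hardness of achieving excess $\epsilon<1/2$ on all edges in any constant dimension. The statement gives neither a growing dimension nor the tradeoffs above, and we do not use it.

## 2 Preliminaries

Constants in $O(\cdot)$ are absolute unless they carry a subscript. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Thus $\|T\|_1=\max_{\|U\|\le1}\langle U,T\rangle$. Distances between distributions are in total variation.

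A *label cover* instance is a bipartite graph with a projection constraint on each edge. Its value is the largest fraction of edges satisfied by a labeling.

**Fact 1.** *For every sufficiently large $t$, a 3-SAT formula of size $N$ can be reduced in time $\mathrm{poly}(N,2^t)$ to label cover with $(Nt)^{O(1)}$ edges and labels of $\ell\le\sqrt t$ bits. The value is 1 if the formula is satisfiable, and at most $t^{-3}$ otherwise.*

Indeed, [MR10] gives soundness $\delta$ with $N^{1+o(1)}\mathrm{poly}(1/\delta)$ edges and labels of $\mathrm{poly}(1/\delta)$ bits. By [DS14, Corollary 1.3], $j$ parallel repetitions reduce the soundness to $(4\delta)^{j/4}$. Take $\delta$ to be a small fixed power of $1/t$ and $j$ a large constant.

Below, a *constraint* is a satisfiable integer equation $z+z'+z''=1$ in Boolean variables, which need not be distinct. The next fact combines polynomial-size PCPs of proximity [BGHSV06, Din07] with Schaefer's gadgets [Sch78].

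**Fact 2.** *There are an absolute $\gamma>0$ and a polynomial-time algorithm that turns a circuit into a nonempty list of constraints on its inputs and auxiliary variables, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates less than a fraction $\gamma$ of them, its input part is within relative distance $1/20$ of an accepted input.*

We also need two analytic lemmas, whose proofs are in the appendix. The *weight* of a Fourier coefficient is its squared norm.

**Lemma 1.** *Let $V:\{\pm1\}^A\to\Re^k$ be odd. Choose $x,x'\in\{\pm1\}^A$ and $B\subseteq A$ independently and uniformly. Let $\bar x,\bar x'$ result from exchanging the coordinates of $x$ and $x'$ in $B$. Then the Fourier weight of $V$ outside degree one is at most*
$$\tfrac12\,\mathbb E|V(x)+V(x')-V(\bar x)-V(\bar x')|^2.$$

An array $X=(X_{cc'})$ of matrices can be arranged as a block matrix in four ways, by making each of $c,c'$ part of either the row index or the column index. Let $|||X|||$ be the largest of the four operator norms.

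**Lemma 2.** *Let $s,s'$ be independent random vectors, each with 4-wise independent uniform $\pm1$ coordinates. If $|||X|||\le1$, there is a matrix-valued function $\Omega(s,s')$ with $\|\Omega\|\le9$ everywhere and $\mathbb E[s_cs'_{c'}\Omega]=X_{cc'}$ for all $c,c'$.*

## 3 A lower bound on the dimension

Consider a finite box $A_1\times A_2\times A_3$, whose elements we call *cells*. The *row* of a cell $c=(a_1,a_2,a_3)$ is $i(c)=(a_1,a_2)$. Let $t$ be the number of rows. Let $\Gamma$ be the group of sign patterns
$$s_c=x(a_1,a_2)\,\sigma(a_1,a_3)\,\tau(a_2,a_3),$$
where $x,\sigma,\tau$ are arbitrary $\pm1$-valued functions.

The coordinates of a uniform $s\in\Gamma$ are 4-wise independent. Indeed, a product of coordinates has mean zero unless every axis-parallel line contains an even number of its cells. A nonempty set with that property contains a cell $c$ and a neighbor of $c$ in each of the three directions. The neighbor in the first direction needs its own neighbor in the second, which is a fifth cell.

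Let $s,s',s''$ be independent and uniform in $\Gamma$. Put $J=\{c:s''_c=1\}$, and let $\bar J$ be its complement. In the next lemma, $x$ and $x'$ range over the sign patterns that are constant on rows.

**Lemma 3.** *Let $y_c\in\Re^k$ satisfy $\sum_c|y_c|^2\le2$, and put*
$$\mu_i=\sum_{i(c)=i}|y_c|^2,\qquad \Delta=\sum_i\Big(\sum_{i(c)=i}|y_c|^4\Big)^{1/2}.$$
*Suppose that vectors $v_J(s)\in\Re^k$ satisfy*
$$\mathbb E\Big|v_J(s)-\sum_{c\in J}s_cy_c\Big|^2\le\lambda,\qquad \mathbb E\max_{x,x'}\big|v_J(xs)\cdot v_{\bar J}(x's')\big|\le\lambda. \tag{1}$$
*Then for every $\eta\in(0,1)$ there is a set $I$ of at most $\eta t$ rows with*
$$\Big(\sum_{i\notin I}\mu_i\Big)^2=O(\lambda+\Delta)\cdot\max\Big\{1,\sqrt{k/(\eta t)}\Big\}.$$

*Proof.* Let $Y_J(s)$ be the $k\times t$ matrix whose $i$th column is the sum of $s_cy_c$ over the cells of $J$ in row $i$. Define $Y(s)$ in the same way using all cells, and set
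$$\Phi=\mathbb E\|Y(s)^TY(s')\|_1,\qquad \Phi(J,J')=\mathbb E_{s,s'}\|Y_J(s)^TY_{J'}(s')\|_1.$$
Since $Y_J(s)=(Y(s)+Y(ss''))/2$, we have $\Phi(J,J)\le\Phi$. The same holds for $\bar J$, which is distributed like $J$.

**Step 1: an upper bound on $\Phi$.** Fix $J$. For each pair $s,s'$ choose $U$ with $\|U\|\le1$ attaining the trace norm of $Y_J(s)^TY_{\bar J}(s')$. Entrywise powers of $U$ are submatrices of its tensor powers, so they have norm at most 1. With $a=\ln(1+\sqrt2)$, the matrix $(\sin(aU_{ii'}))$ therefore has norm at most $\sinh a=1$.

Take two standard Gaussian vectors with this cross-covariance, and let $x,x'$ be their sign vectors. Conditioned on $s,s'$, each of $x,x'$ is uniform, and $\mathbb E[x_ix'_{i'}]=(2a/\pi)U_{ii'}$. Hence $L=Y_J(s)x$ and $L'=Y_{\bar J}(s')x'$ satisfy
$$\mathbb E[L\cdot L']=(2a/\pi)\,\Phi(J,\bar J).$$

Write $v_J(xs)=L+R$ and $v_{\bar J}(x's')=L'+R'$. Since $xs$ is uniform in $\Gamma$, we have $\mathbb E|R|^2=\lambda_J$, where $\lambda_J$ is the first expectation in (1) conditioned on $J$. Likewise $\mathbb E|R'|^2=\lambda_{\bar J}$.

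To bound $\mathbb E[L\cdot R']$, take two copies $(s^1,x^1),(s^2,x^2)$ of $(s,x)$ that are conditionally independent given $(s',x')$. The pattern $s$ is independent of $(s',x')$. Therefore $s^2$ is independent of $(s^1,x^1)$, and $s^1$ is independent of $(s^2,x^2)$. So, given $s^1,s^2$, each of $x^1,x^2$ is uniform, and their cross-covariance has norm at most 1. It follows that
$$\mathbb E\big|\mathbb E[L\mid s',x']\big|^2=\mathbb E\big[Y_J(s^1)x^1\cdot Y_J(s^2)x^2\big]\le\Phi(J,J)\le\Phi.$$
As $R'$ is a function of $(s',x')$, we get $|\mathbb E[L\cdot R']|\le\sqrt{\Phi\lambda_{\bar J}}$. Symmetrically, $|\mathbb E[R\cdot L']|\le\sqrt{\Phi\lambda_J}$. Also $|\mathbb E[R\cdot R']|\le\sqrt{\lambda_J\lambda_{\bar J}}$. Expanding $(L+R)\cdot(L'+R')$ and averaging over $J$, we obtain from (1)
$$\mathbb E_J\Phi(J,\bar J)=O(\lambda+\sqrt{\lambda\Phi}).$$

For distinct cells, $\Pr[c\in J,\ c'\notin J]=1/4$. Thus
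$$Y(s)^TY(s')=4\,\mathbb E_J\big[Y_J(s)^TY_{\bar J}(s')\big]+\mathrm{diag}\Big(\sum_{i(c)=i}s_cs'_c|y_c|^2\Big)_i.$$
The last matrix has expected trace norm at most $\Delta$. So $\Phi\le O(\lambda+\sqrt{\lambda\Phi})+\Delta$, which gives $\Phi=O(\lambda+\Delta)$.

**Step 2: a lower bound on $\Phi$.** Let $B$ be the matrix with columns $y_c$, and let $\Pi$ be the orthogonal projection onto its row space. Let $I$ consist of the rows $i$ of the box with $\sum_{i(c)=i}\Pi_{cc}>k/(\eta t)$. Since $\mathrm{tr}\,\Pi\le k$, we have $|I|\le\eta t$. Let $D$ be the diagonal projection onto the cells outside these rows. Put
$$\theta=\min\{1,\sqrt{\eta t/k}\},\qquad T=\theta D\Pi D,\qquad X_{cc'}=T_{cc'}E_{i(c),i(c')},$$
where the $E_{ii'}$ are the $t\times t$ matrix units.

We check that $|||X|||\le1$.

- With $c,c'$ on the same side, the squared norm is $\max_i\sum_{i(c)=i}\sum_{c'}T_{cc'}^2$. This is at most $\theta^2k/(\eta t)\le1$, because $\sum_{c'}\Pi_{cc'}^2=\Pi_{cc}$.
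- With $c$ in the row index and $c'$ in the column index, we get $T$ padded with zeros.
- The remaining arrangement is block diagonal up to permutations, with one block for each pair of rows of the box. Each block is the transpose of a submatrix of $T$.

Take $\Omega$ from Lemma 2. Then
$$9\Phi\ge\mathbb E\langle\Omega,Y(s)^TY(s')\rangle=\langle T,B^TB\rangle=\theta\|BD\Pi\|_F^2.$$
Finally, $\langle BD\Pi,B\rangle=\mathrm{tr}(BDB^T)=\sum_{i\notin I}\mu_i$ and $\|B\|_F^2\le2$. By Cauchy-Schwarz, $(\sum_{i\notin I}\mu_i)^2\le18\Phi/\theta$. □

## 4 The reduction

Fix $\epsilon>0$ and put $M=\lceil\epsilon^{-3}\rceil$. Let $t=2^r$, where $r$ is even and larger than a suitable absolute constant.

### 4.1 The graph

Apply Fact 1 to the formula. Give each label cover vertex $u$ a set $Z_u$ of $2^\ell$ variables, intended to hold the Hadamard encoding of its label. This code has relative distance $1/2$. For each edge $e=uu'$, apply Fact 2 to a circuit accepting exactly the encodings of the pairs that satisfy $e$. This gives a list $\Psi_e$ of constraints on a set $Z_e\supseteq Z_u\cup Z_{u'}$, with auxiliary variables private to $e$. Both $\Psi_e$ and $Z_e$ have size $2^{O(\sqrt t)}$. Let $Z$ be the set of all variables.

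A *random constraint* is a uniform member of $\Psi_e$ for a uniform edge $e$. Let $\nu$ be the distribution of the variable in a uniform position of a random constraint. If the formula is unsatisfiable, then
$$\text{every assignment violates a random constraint with probability at least }\gamma/2. \tag{2}$$
To see this, decode each $Z_u$ to a nearest codeword. The resulting labeling satisfies every $e$ for which less than a fraction $\gamma$ of $\Psi_e$ is violated, so at most half of the edges are of this kind.

A *local set* of $e$ is a subset of $Z_e$ of size at most $4r^2$. A *hash* of $e$ is an $r$-tuple $h$ of parities supported on one local set. We regard it as a map $\{0,1\}^Z\to\mathbb F_2^r$, with halves $h_1,h_2$. Each edge has at most $2^{O(r^2\sqrt t)}\le2^t$ hashes.

A random *window* $W$ is specified by the following independent choices:

- a uniform label cover edge $e$;
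- a random constraint $K$;
- a tuple $P$ of $M$ independent samples from $\nu$;
- eight uniform functions $\sigma_1,\dots,\sigma_8:\mathbb F_2^{r/2}\times\mathbb F_2^M\to\{\pm1\}$.

The *bits* of $W$ are the following two-valued functions of the assignment:

- every $\pm1$-valued function of a hash of $e$;
- the variables of $K$;
- $\sigma_j(h_1,P)$ and $\sigma_j(h_2,P)$, for every $j$ and every hash $h$ of $e$.

The vertices of $W$ are all functions $f:\{0,1\}^Z\to\{-1,0,1\}$ determined by at most 20 of its bits. Two vertices are adjacent if, for some constraint in $\Psi_e\cup\{K\}$, they differ at every assignment satisfying that constraint. A window has at most $2^{Ct}$ vertices and edges, for an absolute constant $C$.

Let $G$ be the union of all windows, with equal functions identified. There are at most $N^{O(M)}2^{O_\epsilon(\sqrt t)}$ windows, and each vertex depends on $O(r^2+M)$ variables. So for fixed $\epsilon$ we can build $G$ in time $\mathrm{poly}(N,2^t)$. If the formula is satisfiable, evaluation at an assignment satisfying all constraints is a proper 3-coloring of $G$.

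Now let $w$ assign unit vectors in $\Re^k$ to the vertices. Let $\beta(W)\le3/2$ be the largest excess of an edge of $W$, and define
$$v(f)=\frac{w(f)-w(-f)}{\sqrt3},\qquad m(S)=|v(1_S)|^2.$$
Thus $v$ is odd and $|v(f)|^2\le2$. The next lemma, proved in the appendix, says that $v$ is nearly linear and $m$ is nearly a probability measure.

**Lemma 4.** *Let $\beta=\beta(W)$. The following hold for vertices and events determined by a common set of at most 20 bits of $W$.*

1. *If $f,g$ have complementary supports, then $|v(f)\cdot v(g)|\le2\beta$.*
2. *If $f,g$ have disjoint supports, then $v(f+g)=v(f)+v(g)+O(\sqrt\beta)$.*
3. *If $f,g$ have no zeros, then $|v(f)|^2=1+O(\beta)$ and $v(\frac{f\pm g}2)=\frac{v(f)\pm v(g)}2+O(\sqrt\beta)$.*
4. *If $f=g$ wherever some fixed constraint of $\Psi_e\cup\{K\}$ holds, then $v(f)=v(g)+O(\sqrt\beta)$.*
5. *We have $|v(f)|^2=m(\mathrm{supp}\,f)+O(\sqrt\beta)$. For disjoint events, $m(S\cup S')=m(S)+m(S')+O(\sqrt\beta)$.*

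Let $\eta>0$ be a small absolute constant, to be chosen at the end. No hidden constant will depend on it. For the rest of Section 4, suppose for a contradiction that the formula is unsatisfiable and that
$$\mathbb E\,\beta(W)\le\epsilon\le\eta^2,\qquad k\le\eta^5t/\epsilon^2,\qquad r\ge1/\eta. \tag{3}$$
Call $e$ *good* if $\mathbb E[\beta(W)\mid e]\le2\epsilon$. At least half of the label cover edges are good.

### 4.2 Concentration of the hashes

**Lemma 5.** *For every hash $h$ of a good edge $e$ there is a set $I_h\subseteq\mathbb F_2^r$ with $|I_h|\le\eta t$ and $m(h\notin I_h)=O(\eta)$.*

*Proof.* Put $\beta_P=\mathbb E[\beta(W)\mid e,P]$, so that $\mathbb E\beta_P\le2\epsilon$. The map $(h_1,h_2,P)$ sends assignments to cells of the box $\mathbb F_2^{r/2}\times\mathbb F_2^{r/2}\times\mathbb F_2^M$, whose rows are the values of $h$. Through this map each $s\in\Gamma$ is a vertex of $G$. Define
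$$y_c=\mathbb E_s[s_cv(s)].$$
Bessel's inequality gives $\sum_c|y_c|^2\le2$. Let $z$ be the variable in a uniform position of $K$. Define $y'_{c,b}$, for $b\in\{0,1\}$, in the same way using the longer tuple $(P,z)$.

Each application of Lemma 4 below involves functions of $h$, variables of $K$, and at most eight independent uniform functions of $(h_1,P)$ or $(h_2,P)$. Here a uniform function of $(h_j,P,z)$ counts as two functions, selected by $z$. We take these functions to be the $\sigma_j$ of the window. An error $O(\sqrt{\beta(W)})$ then has mean square $O(\beta_P)$ given $P$.

**Step 1: linearity.** Regard $v(x\sigma\tau)$ as a function of three sign vectors, and apply Lemma 1 to one of them with the other two fixed. Splitting each of the four terms along $B$ by Lemma 4(2) makes the terms cancel, up to $O(\sqrt{\beta(W)})$. Doing this for each of the three vectors shows that all but $O(\beta_P)$ of the Fourier weight lies on monomials
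$$x(a_1,a_2)\,\sigma(a_1',a_3)\,\tau(a_2',a_3').$$
Multiplying $x$ and $\sigma$ by the same sign function of their first coordinate does not change the vertex $x\sigma\tau$. So the coefficient of this monomial vanishes unless $a_1=a_1'$. The other two coordinates are treated in the same way. Therefore
$$\mathbb E_s\Big|v(s)-\sum_cs_cy_c\Big|^2=O(\beta_P). \tag{4}$$
The same bound holds for $(P,z)$, on average over $z$.

Set $v_J(s)=v(s1_J)$. Since $s1_J=(s+ss'')/2$, equation (4) and parts 3 and 1 of Lemma 4 show that (1) holds with $\lambda=O(\beta_P)$.

**Step 2: heavy cells do not split.** Call $c$ *heavy* if $|y_c|^2>\epsilon^2\mu_{i(c)}$, and let $H$ be the sum of $|y_c|^2$ over heavy cells. Each row has at most $\epsilon^{-2}$ heavy cells, and $\Delta\le H+2\epsilon$. We will prove $\mathbb EH=O(\epsilon)$.

A row $i$ of the larger box is a cube of dimension $M+1$, with weights $|y'_{c,b}|^2$. For each cube edge in direction $j$, take the smaller weight of its endpoints. Let $\rho_{ij}$ be the maximum of these numbers.

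A set of $p$ points of a cube spans edges in at most $p$ directions. Indeed, one edge from each direction forms a forest, since a cycle uses every direction an even number of times. Apply this to the points of weight above a threshold, and integrate over the threshold. We find that $\sum_j\rho_{ij}$ is at most the total weight of row $i$.

The $M+1$ variables of $(P,z)$ are independent and identically distributed, and permuting them only relabels the cells. Hence $\mathbb E\sum_i\rho_{i,M+1}\le2/(M+1)$, and
$$\mathbb E\sum_{c\text{ heavy}}\min_b|y'_{c,b}|^2\le\frac{2\epsilon^{-2}}{M+1}\le2\epsilon. \tag{5}$$

Define $d_c(z,b)=\mathbb E_s[s_cv(s1_{z=b})]$. If $\tilde s$ is a uniform pattern on the larger box, its slice $s$ at $z=b$ is uniform in $\Gamma$. The function $s1_{z=b}$ is the average of $\tilde s$ and the pattern obtained by negating the other slice, which is also uniform. By Lemma 4(3) and the version of (4) for $(P,z)$, the vector $v(s1_{z=b})$ differs from $\sum_cs_cy'_{c,b}$ by $O(\epsilon)$ in mean square. Bessel's inequality gives $\mathbb E\sum_c|d_c(z,b)-y'_{c,b}|^2=O(\epsilon)$. With (5), we obtain
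$$\mathbb E\sum_{c\text{ heavy}}\min_b|d_c(z,b)|^2=O(\epsilon). \tag{6}$$

**Step 3: heavy cells define assignments.** Parts 2 and 4 of Lemma 4, followed by Bessel's inequality, give
$$\mathbb E\sum_c|y_c-d_c(z,0)-d_c(z,1)|^2=O(\epsilon),\qquad \mathbb E\sum_c\Big|y_c-\sum_{z\in K}d_c(z,1)\Big|^2=O(\epsilon). \tag{7}$$
Here $z\in K$ runs over the three positions of $K$. For the second estimate, first replace each event $\{z=1\}$ by its intersection with the event that $K$ holds. The three resulting events partition that event.

For each $P$ and $c$, define an assignment $a_c$ by letting $a_c(z)$ be a value $b$ maximizing $|d_c(z,b)|$. By (6) and the first estimate in (7),
$$\mathbb E\sum_{c\text{ heavy}}|d_c(z,1)-a_c(z)y_c|^2=O(\epsilon).$$
The second estimate in (7) now yields
$$\mathbb E\sum_{c\text{ heavy}}|y_c|^2\Big(1-\sum_{z\in K}a_c(z)\Big)^2=O(\epsilon).$$
Since $K$ is independent of $P$, the left side is at least $(\gamma/2)\mathbb EH$ by (2). Thus $\mathbb EH=O(\epsilon)$.

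**Step 4: using the dimension.** Choose $P$ with $\beta_P+\Delta=O(\epsilon)$. Lemma 3 and (3) give a set $I$ of at most $\eta t$ rows with $\sum_{i\notin I}\mu_i=O(\eta)$.

The function $s1_{h\notin I}$ is the average of $s$ and the pattern obtained by negating the rows in $I$. By (4) and parts 3 and 5 of Lemma 4,
$$m(h\notin I)=\mathbb E_s|v(s1_{h\notin I})|^2+O(\sqrt\epsilon)=\sum_{i\notin I}\mu_i+O(\sqrt\epsilon)=O(\eta).\qquad\square$$

### 4.3 Decoding a labeling

A good edge $e$ has a window with $\beta(W)\le2\epsilon\le2\eta^2$. Hence Lemma 4 holds with errors $O(\eta)$ whenever the bits involved are functions of hashes of $e$. For $\alpha,a\in\mathbb F_2^Q$, write $\chi_\alpha(a)=(-1)^{\alpha\cdot a}$. We also regard $\chi_\alpha$ as a function of the whole assignment.

**Lemma 6.** *Let $e$ be good, let $Q$ be a local set of $e$, and let each of $g,g'$ be a function of a hash of $e$. There is a random triple $(i,i',a)$, with $i,i'$ in the codomains of $g,g'$ and $a\in\mathbb F_2^Q$, such that*
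$$\Pr[\phi(i)\phi'(i')\chi_\alpha(a)=-1]=m\big(\phi(g)\phi'(g')\chi_\alpha=-1\big)+O(\eta)$$
*for all $\alpha$ and all $\pm1$-valued $\phi,\phi'$.*

*Proof.* Consider $V(x,x',\alpha')=v(x(g)x'(g')\chi_{\alpha'})$, where $x,x'$ are sign functions. Its total Fourier weight is $1+O(\epsilon)$. By Lemma 1 and Lemma 4(2), all but $O(\epsilon)$ of it lies on the characters $x_ix'_{i'}\chi_{\alpha'}(a)$. Normalize these weights to obtain the distribution of $(i,i',a)$.

Let $V'$ be the translate of $V$ by $(\phi,\phi',\alpha)$. By Parseval's identity, $\mathbb E|V-V'|^2/4$ is the stated probability, up to $O(\epsilon)$. By parts 3 and 5 of Lemma 4, it is the stated value of $m$, up to $O(\eta)$. □

In particular, the law of $i$ agrees with $m$, up to $O(\eta)$, on every event determined by $g$. So any two applications of Lemma 6 with the same $g$ give laws of $i$ at distance $O(\eta)$.

**Lemma 7.** *There are distributions $p_Q$ on $\mathbb F_2^Q$, one for each set $Q$ that is local to some good edge, with the following properties.*

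1. *The support of $p_Q$ has size at most $t$.*
2. *If $Q'\subseteq Q$, the marginal of $p_Q$ on $Q'$ is within $O(\eta)$ of $p_{Q'}$.*
3. *If $Q$ is the variable set of a constraint in $\Psi_e$, with $e$ good, then $p_Q$ satisfies that constraint with probability $1-O(\eta)$.*

*Proof.* Let $h$ consist of $r$ independent uniform parities on $Q$. Let $U$ be an independent uniform invertible $r\times r$ matrix over $\mathbb F_2$. Write $Uh=(g,\alpha)$, where $\alpha$ is the last parity. This is again a uniform tuple.

The first $r-1$ rows of $U$ have a unique nonzero kernel vector $\omega$, which is uniform among nonzero vectors and independent of $h$. Let $B=\{i\in I_h:i+\omega\in I_h\}$. Each $i$ lies in $B$ with probability at most $\eta t/(t-1)\le2\eta$. On events determined by $h$, the function $m$ is within $O(\eta)$ of a probability distribution. Lemma 5 therefore gives $\mathbb E\,m(h\notin I_h\setminus B)=O(\eta)$.

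On the event $h\in I_h\setminus B$, the value of $g$ determines that of $h$, and hence that of $\chi_\alpha$. By averaging, we can fix a tuple $g_Q$ of $r-1$ parities and sign functions $\phi_\alpha$ such that
$$\mathbb E_\alpha\,m\big(\chi_\alpha\ne\phi_\alpha(g_Q)\big)=O(\eta). \tag{8}$$

For $i\in\mathbb F_2^{r-1}$, let $a_Q(i)$ be a point $a$ minimizing $\Pr_\alpha[\chi_\alpha(a)\ne\phi_\alpha(i)]$. Two distinct points disagree on half of the parities. So this probability is at least $1/4$ for every $a\ne a_Q(i)$. By (8), any application of Lemma 6 to $g_Q$ and a local set containing $Q$ satisfies
$$\Pr\big[a|_Q\ne a_Q(i)\big]=O(\eta). \tag{9}$$
Define $p_Q$ as the law of $a_Q(i)$ in one such application. Part 1 is immediate.

For part 2, apply Lemma 6 to $g_Q$, $g_{Q'}$ and $Q$. By (9) and the remark after that lemma, the law of $a$ is within $O(\eta)$ of $p_Q$. For the same reason, the law of $a|_{Q'}$ is within $O(\eta)$ of $p_{Q'}$.

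For part 3, we have $|Q|\le3$. Let $S_{a'}$ be the event that the variables in $Q$ take the values $a'$. Lemma 6, the approximate additivity of $m$, and Fourier inversion on $\mathbb F_2^Q$ give $\Pr[a=a']=m(S_{a'})+O(\eta)$. If $a'$ violates the constraint, then $m(S_{a'})=O(\epsilon)$ by Lemma 4(4). □

We next use the small supports to predict variables. Let $e$ be good, let $\pi$ be a distribution on $Z_e$, and let $Q_0\subseteq Z_e$ have size at most $2r^2$. We claim that one can add at most $r^2$ variables from the support of $\pi$ to $Q_0$, obtaining $Q$, and find a map $\psi:\mathbb F_2^Q\to\mathbb F_2^{\mathrm{supp}\,\pi}$ with
$$\mathbb E_{z\sim\pi}\Pr_{a\sim p_{Q\cup\{z\}}}\big[a_z\ne\psi(a|_Q)_z\big]\le1/r\le\eta. \tag{10}$$

To prove this, sample $z_0,\dots,z_{r^2}$ independently from $\pi$. For a fixed sample, draw $a$ from $p_{Q_0\cup\{z_0,\dots,z_{r^2}\}}$, which has entropy at most $r$ bits. Consider the entropy of $a_{z_j}$ conditioned on $a|_{Q_0}$ and on all $a_{z_{j'}}$ with $j'\ne j$. By the chain rule, these entropies sum to at most $r$. By symmetry, the one for $j=0$ has expectation at most $1/r$. The error probability of the best guess for a bit is at most its conditional entropy. Fixing suitable $z_1,\dots,z_{r^2}$ proves (10).

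We apply the claim twice.

- For each endpoint $u$ of a good edge, take $Q_0=\emptyset$ and $\pi$ uniform on $Z_u$. This gives $Q_u$ and $\psi_u$. For each $a$ in the support of $p_{Q_u}$, decode $\psi_u(a)$ to a nearest codeword. The resulting labels form a list $\mathcal L_u$ of size at most $t$.
- For each good edge $e=uu'$, take $Q_0=Q_u\cup Q_{u'}$. Let $\pi$ be the equal mixture of a uniform variable of $Z_u\cup Z_{u'}$ and a uniform position in a uniform constraint of $\Psi_e$. This gives $Q_e$ and $\psi_e$.

Draw $a$ from $p_{Q_e}$. The following three quantities are $O(\eta)$.

1. *The probability that $a|_{Q_u}$ is outside the support of $p_{Q_u}$.* This follows from Lemma 7(2).
2. *The expected relative distance between $\psi_e(a)|_{Z_u}$ and $\psi_u(a|_{Q_u})$.* For each $z\in Z_u$, pass to $p_{Q_e\cup\{z\}}$. By (10) and Lemma 7(2), both predictions equal the sampled value of $z$, except with average probability $O(\eta)$.
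3. *The expected fraction of $\Psi_e$ violated by $\psi_e(a)$.* For a constraint with variable set $Q'$, pass to $p_{Q_e\cup Q'}$. By Lemma 7 and (10), the sampled values satisfy the constraint and equal their predictions, except with average probability $O(\eta)$.

All sets used here have size at most $3r^2+3$, so they are local. The first two bounds also hold for $u'$.

Choose $\eta$ sufficiently small in terms of $\gamma$. By Markov's inequality, some $a$ restricts into both supports, gives both distances at most $1/10$, and gives a violated fraction below $\gamma$. By Fact 2, the restrictions of $\psi_e(a)$ to $Z_u$ and $Z_{u'}$ are each within $1/10$ of the encodings of a pair satisfying $e$. Since $1/10+1/10<1/4$, this pair belongs to $\mathcal L_u\times\mathcal L_{u'}$.

Choosing labels uniformly from the lists thus satisfies an expected fraction at least $1/(2t^2)>t^{-3}$ of the edges. This contradicts Fact 1, so (3) is impossible. We have proved the following.

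**Theorem 1.** *There are absolute constants $c_1,\epsilon_1,t_1>0$ such that, for every $0<\epsilon\le\epsilon_1$ and every power of four $t\ge t_1$, the graph $G$ has the following properties. If the formula is satisfiable, $G$ is 3-colorable. Otherwise, every assignment of unit vectors in dimension at most $c_1t/\epsilon^2$ has $\mathbb E\,\beta(W)>\epsilon$.*

## 5 Applications

### 5.1 Three colors and MAX 3-CUT

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Fix $0<\epsilon\le\epsilon_0$ and $0<F\le\epsilon^2$. For each condition below, it is NP-hard to distinguish 3-colorable multigraphs on $n$ vertices from those satisfying the condition.*

*(a) Every assignment of unit vectors in dimension at most $c_0\log(1/F)/\epsilon^2$ has excess above $\epsilon$ on more than a fraction $F$ of the edges.*

*(b) Every assignment in dimension at most $c_0\log n/\epsilon^2$ has excess above $\epsilon$ on some edge. Here the graph may be taken simple.*

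*(c) Every assignment in dimension at most $c_0/\epsilon^2$ has mean excess above $\epsilon$.*

*Proof.* Choose a random window and then a uniform edge of it. If an edge of $G$ is chosen with probability $p$, give it multiplicity $\lceil p\,|E(G)|\rceil$. Its share of the resulting multigraph is at least $p/2$.

For (a), let $t$ be the largest power of four with $3\cdot2^{Ct}\le F^{-1/2}$. For small enough $\epsilon_0$ we have $t\ge t_1$ and $t=\Omega(\log(1/F))$. If at most a fraction $F$ of the edges have excess above $\epsilon$, then $\Pr[\beta(W)>\epsilon]\le2\cdot2^{Ct}F$. Hence $\mathbb E\beta(W)\le\epsilon+\sqrt F\le2\epsilon$. Apply Theorem 1 with parameter $2\epsilon$.

For (b), take $t=\Theta_\epsilon(\log N)$ large enough that there are at most $2^t$ windows. Then $n\le2^{(C+1)t}$, so $t\ge(\log_2n)/(C+1)$ with $C$ absolute. The reduction takes polynomial time, and Theorem 1 applies.

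For (c), let $t\ge t_1$ be an absolute constant. Mean excess at most $\epsilon$ implies $\mathbb E\beta(W)\le2^{Ct+1}\epsilon$. Apply Theorem 1 with this parameter. □

To see that the bounds are tight, compute a vector 3-coloring $(w_i)$ to high accuracy, apply a linear map, and normalize. The excess of an edge $ij$ is at most a constant times the sum of the errors in the squared lengths of $w_i$, $w_j$ and $w_i-w_j$. List these three vectors once per edge and apply [EIO02, Theorem 1]. This matches (a) and (b).

For (c), use a scaled sign matrix with $k$ rows and 4-wise independent entries. Each squared length is preserved in expectation and has variance $O(1/k)$. So the expected mean excess is $O(1/\sqrt k)$, and the sample space can be enumerated in polynomial time.

The MAX 3-CUT relaxation of [FJ97] maximizes the mean of $\frac23(1-w_i\cdot w_j)$ over the edges, subject to $w_i\cdot w_j\ge-1/2$. The value of a feasible solution is 1 minus $2/3$ of its mean excess. By (c), for every fixed $k$ it is NP-hard to find a feasible $k$-dimensional solution of value $1-c_2/\sqrt k$ on a 3-colorable multigraph, where $c_2>0$ is absolute.

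### 5.2 More colors and large errors

A *vector $\kappa$-coloring* consists of unit vectors with inner product at most $-1/(\kappa-1)$ on every edge. Let $\kappa_k(G)$ be the least such $\kappa$ in dimension $k$, or $\infty$ if there is none. The lexicographic product $G[H]$ replaces each vertex of $G$ by a copy of $H$, and each edge by a complete bipartite graph. It is a classical tool for amplifying coloring gaps. We need the fact that it does so at a fixed dimension.

**Lemma 8.** *If $G$ and $H$ have no isolated vertices, then $\kappa_k(G[H])\ge\kappa_k(G)\,\kappa_k(H)$.*

*Proof.* Suppose all edges of $G[H]$ have inner product at most $-\theta<0$. Let $o_u$ be the point of least norm in the convex hull of the vectors of the copy at $u$. Put $\rho=\max_u|o_u|^2$.

For adjacent $u,u'$ we have $o_u\cdot o_{u'}\le-\theta$. Normalizing gives inner products at most $-\theta/\rho$, so $\kappa_k(G)\le(\theta+\rho)/\theta$.

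Now take $u$ attaining the maximum. Every vector $w$ of its copy satisfies $w\cdot o_u\ge\rho$, and hence $|w-o_u|^2\le1-\rho$. On an edge of this copy, $(w-o_u)\cdot(w'-o_u)\le-\theta-\rho$. Normalizing gives $\kappa_k(H)\le(1+\theta)/(\theta+\rho)$.

All vectors we normalized are nonzero, since each has a negative inner product with a neighbor. The product of the two bounds is $1+1/\theta$. □

**Theorem 3.** *There are absolute constants $c_0,\delta>0$ such that, for every fixed integer $p\ge1$ and $q=3^p$, it is NP-hard to distinguish $q$-colorable graphs on $n$ vertices from graphs with no vector $q^{1+\delta}$-coloring in dimension at most $(c_0/p)\log n$.*

*Proof.* Take the graph from Theorem 2(b) with $\epsilon=\epsilon_0$, and let $n_0$ be its number of vertices. Every vertex lies in a triangle, so none is isolated. Choose $\delta>0$ with $3^{1+\delta}<1+1/(1/2-\epsilon_0)$.

The $p$th lexicographic power has $n=n_0^p$ vertices. It is $q$-colorable if the formula is satisfiable. Otherwise, Lemma 8 shows that its $\kappa_k$ exceeds $q^{1+\delta}$ for every $k\le c_0\log n_0=(c_0/p)\log n$. □

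For fixed $q$, the JL lemma gives such a vector coloring in dimension $O_q(\log n)$. So the dependence on $n$ is optimal here too.

## A Proof of Lemma 1

Fix $B$ and expand $V$ in monomials. A monomial whose variables all lie on one side of $B$ contributes zero to the alternating sum. Any other monomial contributes four distinct characters of $(x,x')$. Different monomials contribute different characters.

The mean square is therefore four times the weight of the monomials split by $B$. A monomial of degree at least two is split with probability at least $1/2$. There is no constant term, because $V$ is odd. □

## B Proof of Lemma 2

We follow the truncation method of [HM07], which needs only fourth moments.

First consider a single family of operators $X_c$ between Euclidean spaces. Suppose its block row and block column both have norm at most 1. For a vector-valued linear function $\zeta=\sum_ds_d\zeta_d$, 4-wise independence gives
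$$\mathbb E\Big|\Big(\sum_cs_cX_c\Big)\zeta\Big|^2=\Big|\sum_cX_c\zeta_c\Big|^2+\sum_{c<d}|X_c\zeta_d+X_d\zeta_c|^2\le3\,\mathbb E|\zeta|^2. \tag{11}$$
The same upper bound holds for constant $\zeta$.

For $a,b\in\{0,1\}$, let $\mathcal H_{ab}$ be the space of vector-valued polynomials homogeneous of degree $a$ in $s$ and degree $b$ in $s'$, with the $L_2$ norm. Put $\Lambda=\sum_{c,c'}s_cs'_{c'}X_{cc'}$. We claim that
$$\mathbb E|\Lambda\zeta|^2\le9\,\mathbb E|\zeta|^2\qquad\text{for all }\zeta\in\mathcal H_{ab}. \tag{12}$$
Let $\tilde X_c$ be multiplication by $\sum_{c'}s'_{c'}X_{cc'}$, acting on functions of $s'$ that are homogeneous of degree $b$. Applying (11) in $s'$ shows that the block row and the block column of $(\tilde X_c)$ have norm at most $\sqrt3$. This uses exactly the four arrangements of $X$. Applying (11) in $s$ now proves (12). The same bound holds for $\Lambda^T$.

Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ is obtained by capping the singular values of $\Lambda$ at $9/2$. Since $\max\{0,\lambda-9/2\}\le\lambda^2/18$, the singular value decomposition and Cauchy-Schwarz give
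$$|\xi^T\Lambda_1\zeta|\le|\Lambda^T\xi|\,|\Lambda\zeta|/18.$$
Let $X'_{cc'}=\mathbb E[s_cs'_{c'}\Lambda_1]$. The norms of its four arrangements are the maxima of $\mathbb E[\xi^T\Lambda_1\zeta]$ over unit $\xi\in\mathcal H_{1-a,1-b}$ and unit $\zeta\in\mathcal H_{ab}$. By (12), $|||X'|||\le9/18=1/2$.

Thus $\Lambda_0$ is bounded by $9/2$ and has coefficient array $X-X'$. Repeat the construction for $X'$, with the appropriate scaling, and continue. The resulting series converges to a function $\Omega$ with coefficient array $X$ and norm at most $\frac92(1+\frac12+\frac14+\cdots)=9$. □

## C Proof of Lemma 4

Regard the values $-1,0,1$ as residues modulo 3. Any edge $fg$ among the functions under consideration lies in a triangle with $-f-g \bmod 3$. The sum of the three vectors of a triangle has squared norm between 0 and $6\beta$. Consequently, every such edge has inner product in $[-1/2-2\beta,\,-1/2+\beta]$.

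**Part 1.** All four pairs $(\pm f,\pm g)$ are edges. The alternating sum of their inner products is $3\,v(f)\cdot v(g)$, and it is at most $6\beta$ in absolute value.

**Part 2.** Partition the assignments according to the value of $(f,g)$. There are $p\le5$ nonempty parts. The functions constant on the parts form a copy of $\{-1,0,1\}^p$, in which points that differ in every coordinate are adjacent.

Averaging over these neighbors has eigenvalue $(-1/2)^d$ on the Fourier component of degree $d$. All eigenvalues with $d\ne1$ are at least $-1/8$. The mean inner product on these edges is at most $-1/2+\beta$, so the weight of $w$ outside degree one is at most $8\beta/3$.

There are at most $3^5$ points, so this mean square bound is also a pointwise bound, up to a constant. That is, there are vector-valued functions $\phi_j$ with $w(x)=\sum_j\phi_j(x_j)+O(\sqrt\beta)$ at every point $x$. Hence
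$$v(x)=\sum_jx_j\,\frac{\phi_j(1)-\phi_j(-1)}{\sqrt3}+O(\sqrt\beta).$$
The main term is linear in $x$, which proves the claim.

**Part 3.** The functions $f$ and $-f$ are adjacent, which gives $|v(f)|^2=1+O(\beta)$. The functions $(f+g)/2$ and $(f-g)/2$ have disjoint supports. Apply part 2 to their sum and their difference.

**Part 4.** Both $f$ and $g$ form a triangle with $f+1$ and $f-1$, taken modulo 3. Hence $|w(f)-w(g)|\le2\sqrt{6\beta}$. The same holds for $-f$ and $-g$.

**Part 5.** Let $S$ be the support of $f$ and $\bar S$ its complement. Applying parts 1 to 3 to $f+1_{\bar S}$ gives
$$|v(f)|^2+m(\bar S)=1+O(\sqrt\beta).$$
Subtracting the same identity for $1_S$ proves the first claim. For disjoint $S,S'$, both $1_S+1_{S'}$ and $1_S-1_{S'}$ have support $S\cup S'$. The second claim now follows from the first, part 2, and the parallelogram law. □
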